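\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\vv}{\bm{v}}
\newcommand{\ka}{\bm{k}}
\newcommand{\A}{\bm{A}}
\newcommand{\GG}{\bm{G}}
\newcommand{\eb}{\bm{e}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TT}{^{\mathrm{T}}}
\newcommand{\Tb}{\hat{\mathbb{T}}}
\newcommand{\Lb}{\overline{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{prp}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Small-Gain Proof of a Tuning Rule for Differentiators\\
with Predefined Convergence Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
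The tuning theorem of Seeber, Haimovich, Horn, Fridman, and De Battista for
first-order exact differentiators is revisited. Given an admissible generating
function and a convergence time bound for one normalized set of gains without
perturbation, it yields gains that meet any desired time bound for all signals
with a given bound on the second derivative. A short proof is presented, with
the original assumptions and constants. In a rescaled time, the error obeys the
equation of a damped linear oscillator whose input has an $L^1$ norm bounded by
a multiple of the elapsed physical time. One convolution estimate then bounds
that time. No Lyapunov function is differentiated and no comparison lemma is
required.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many observers and output-feedback controllers rely on a derivative that has to
be recovered from a measurement while the plant is running. For signals with
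bounded second derivative, the super-twisting algorithm (STA) recovers it exactly
after a transient of finite length \citep{levant1998}. This length depends on the
initial error, which is usually unknown. Correction terms that grow faster than
those of the STA can bound it uniformly, as shown by \citet{cruz2011}. The gains
should then be chosen such that the uniform bound meets a given deadline.

A rule for this choice was found by \citet{seeber2021}. It applies to a family of
differentiators that is described by a scalar generating function and derives
from the algorithms of \citet{haimovich2019}. Their proof extends a method
developed for the STA by \citet{seeber2018}, in which the unperturbed convergence
time, written as an improper integral, serves as a Lyapunov function. The
integral is shown to be continuous in the state and differentiable away from one
coordinate axis. Its derivative along perturbed trajectories is computed, and a
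comparison lemma based on Henstock--Kurzweil integration turns this derivative
into a time bound. A scaling argument finally yields the rule.

Subsequent contributions include fixed-time differentiators of arbitrary order
\citep{moreno2020}, designs with bounded time-varying gains \citep{aldana2021},
and computer-certified Lyapunov functions for homogeneous algorithms
\citep{zapf2026}. These concern other classes of systems. To the author's
knowledge, the original proof of the tuning theorem is so far the only one.

This note proves the theorem by estimating the elapsed time directly. Two known
tools form the starting point: coordinates of the type used by \citet{cruz2011},
and a time scaling that makes the unperturbed error dynamics linear. The latter
is used by \citet{seeber2018,seeber2021} and goes back to \citet{moreno2011}; see
also \citet{pico2013}. Here, the time scaling is applied to the \emph{perturbed}
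system. The observation that shortens the proof is that the same scalar function
then gives the rate of physical time and multiplies the perturbation. Variation
of constants therefore shows that the length $\Delta$ of a time interval on which
the error is nonzero satisfies
\[
  \Delta \le (\text{unperturbed convergence time}) + (L/\Lb)\,\Delta,
\]
where $L$ bounds the perturbation and $\Lb$ is an explicit threshold. For
$L<\Lb$, it remains to solve for $\Delta$, as in the classical small-gain
argument \citep{zames1966}.

Sections~\ref{sec:problem} and~\ref{sec:structure} recall the problem and the
differentiator. Section~\ref{sec:design} states a convergence time estimate and
deduces the tuning theorem, Theorem~\ref{th:main}, from it.
Section~\ref{sec:example} contains an example, on which the proof does not
depend. The estimate is proven in Section~\ref{sec:time}, and
Section~\ref{sec:conclusions} concludes. Two elementary lemmas and the existence
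of solutions are verified in Section~\ref{sec:proofs}.

\textbf{Notation:}
The standard basis of $\RR^2$ is $\eb_1,\eb_2$, and $\|\cdot\|$ stands for the
Euclidean norm and the induced matrix norm. Dots indicate derivatives with
respect to the physical time $t$, and primes those with respect to any other
scalar argument. The abbreviations $\|g\|_1=\int_0^\infty|g(s)|\,\dd s$ and
$(g*u)(s)=\int_0^s g(s-\sigma)u(\sigma)\,\dd\sigma$ are used. Results of
\citet{seeber2021} are numbered as in the arXiv version.

\section{Problem Statement}
\label{sec:problem}

A signal $f:[0,\infty)\to\RR$ is measured, whose derivative $\dot f$ is Lipschitz
continuous with a known constant $L\ge0$. Thus, $|\ddot f|\le L$ holds almost
everywhere. Given $T>0$, the gains of the differentiator below are to be chosen
such that its output equals $\dot f$ from time $T$ on, whatever the signal and
the initial state.

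\section{Differentiator Structure}
\label{sec:structure}

The differentiator of \citet{seeber2021} has positive gains $\ka=(k_1,k_2,k_3)$,
output $y_2$, and dynamics
\[
  \dot y_1=\frac{k_1}{k_3}\Phi\bigl(k_3^2(f-y_1)\bigr)+y_2,\qquad
  \dot y_2=2k_2\,\Phi\bigl(k_3^2(f-y_1)\bigr)\,\Phi'\bigl(k_3^2(f-y_1)\bigr).
\]

\subsection{Differentiator Generating Function}

The conditions on $\Phi$ are those of Definitions~1 and~2 in that paper.

\begin{defin}[Admissible DGF]
\label{def:dgf}
A differentiator generating function (DGF) is an odd, locally absolutely
continuous function $\Phi:\RR\to\RR$ that is of class $C^2$ with $\Phi'>0$ on
$\RR\setminus\{0\}$, and for which $\Phi'(x)\to\infty$ and
$|2\Phi'(x)^3/\Phi''(x)|\to1$ as $x\to0$. It is admissible with constants
$B,C>0$ and $D\ge1$ if
\begin{equation}
\label{eq:admissible}
  \int_0^\infty\frac{\dd x}{\Phi(x)}\le B,\qquad\text{and}\qquad
  \frac{1}{\Phi'(x)}\le C,\quad
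  \frac{|\Phi''(x)|}{\Phi'(x)^3}\le 2D\quad\text{for all }x\ne0.
\end{equation}
\end{defin}

Throughout, $\Phi$ is an admissible DGF with constants $B,C,D$. Since
$\Phi'\ge1/C$, it is a homeomorphism of $\RR$. Define $\rho:\RR\to[0,C]$ by
\[
  \rho(\Phi(x))=\frac{1}{\Phi'(x)}\quad\text{for }x\ne0,\qquad \rho(0)=0.
\]
This function is even, positive away from zero, and continuous, because
$\Phi'(x)\to\infty$ as $x\to0$. For $x\ne0$, one has
$\rho'(\Phi(x))=-\Phi''(x)/\Phi'(x)^3$. Hence, \eqref{eq:admissible} gives
\begin{equation}
\label{eq:lip}
  |\rho(w)-\rho(\tilde w)|\le 2D\,|w-\tilde w|
  \qquad\text{for all }w,\tilde w\in\RR.
\end{equation}

\subsection{Differentiator Error and Convergence Time}

The errors $x_1=f-y_1$ and $x_2=\dot f-y_2$, collected in the vector $\x$, obey
\begin{equation}
\label{eq:error}
  \dot x_1=-\frac{k_1}{k_3}\Phi(k_3^2x_1)+x_2,\qquad
  \dot x_2=-2k_2\,\Phi(k_3^2x_1)\,\Phi'(k_3^2x_1)+\ddot f.
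\end{equation}
Solutions are taken in the sense of \citet{filippov1988}. In particular, they are
locally absolutely continuous, the first equation holds at all times, and the
second holds at almost all times with $x_1\ne0$. Their existence on $[0,\infty)$
is part of the original setting; for completeness, it is checked in
Section~\ref{sec:existence}. Uniqueness is not assumed.

The \emph{convergence time} of a solution is
\[
  \tau=\inf\{t\ge0:\x\text{ vanishes on }[t,\infty)\}\in[0,\infty].
\]
The \emph{global convergence time} $\Tb(\Phi,\ka,L)$ is the supremum of $\tau$
over all initial states, all signals with $|\ddot f|\le L$, and all corresponding
solutions.

\subsection{Oscillator Coordinates}

Associate with the gains a damping ratio $\zeta$, a rate $c$, and a Hurwitz
matrix $\A$:
\[
  \zeta=\frac{k_1}{\sqrt{8k_2}},\qquad c=k_3\sqrt{2k_2},\qquad
  \A=\begin{bmatrix}0&1\\-1&-2\zeta\end{bmatrix}.
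\]
Introduce coordinates $\z=\GG(\x)$ by
\[
  z_1=\Phi(k_3^2x_1),\qquad z_2=\frac{k_3x_2-k_1z_1}{\sqrt{2k_2}}.
\]
The map $\GG$ is a homeomorphism of $\RR^2$ that fixes the origin. Where
$x_1\ne0$, \eqref{eq:error} yields $\dot z_1=cz_2/\rho(z_1)$ and, almost
everywhere, $\dot z_2=-cz_1/\rho(z_1)+c\ddot f/(2k_2)-2\zeta\dot z_1$. That is,
\begin{equation}
\label{eq:z}
  \dot\z=\frac{c}{\rho(z_1)}\,(\A\z+\eb_2u)
  \qquad\text{with}\qquad u=\frac{\ddot f}{2k_2}\,\rho(z_1).
\end{equation}
Finally, define for $\vv\in\RR^2$
\[
  J_\zeta(\vv)=\int_0^\infty\rho(\eb_1\TT\ee^{\A s}\vv)\,\dd s,
\]
which involves the gains only through $\zeta$. Since $\rho(w)\le2D|w|$ by
\eqref{eq:lip},
\begin{equation}
\label{eq:Jsmall}
  0\le J_\zeta(\vv)\le M\|\vv\|
  \qquad\text{with}\qquad M=2D\int_0^\infty\|\ee^{\A s}\|\,\dd s<\infty.
\end{equation}

\section{Design Procedure}
\label{sec:design}

The size of the tolerated perturbations is measured by the threshold
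\begin{equation}
\label{eq:Lbar}
  \Lb=\begin{cases}
    \dfrac{k_2}{D}&\text{if }k_1^2\ge8k_2,\\[2ex]
    \dfrac{k_2}{D}\tanh\dfrac{\pi k_1}{2\sqrt{8k_2-k_1^2}}&\text{if }k_1^2<8k_2.
  \end{cases}
\end{equation}
Following \citet{seeber2021}, a triple of positive gains is called
\emph{normalized} with respect to $\Phi$ if $\Lb\ge1$ for some $D$ as in
Definition~\ref{def:dgf}.

The tuning rule rests on one estimate. It has the content of Propositions~6.4
and~6.6 of that paper for admissible DGFs, and it is proven from scratch in
Section~\ref{sec:time}.

\begin{prp}[Convergence Time]
\label{prop:time}
Let $\Phi$ be an admissible DGF, let the gains $\ka$ be positive, and let
$0\le L<\Lb$. Then, every solution of \eqref{eq:error} with $|\ddot f|\le L$
satisfies
\begin{equation}
\label{eq:time}
  \tau\le\frac{J_\zeta\bigl(\GG(\x(0))\bigr)}{c\,(1-L/\Lb)},
\end{equation}
with equality if $L=0$.
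\end{prp}

\begin{theorem}[Tuning; {\citealp[Theorem~4.8]{seeber2021}}]
\label{th:main}
Let $\Phi$ be an admissible DGF, and let
$\tilde\ka=(\tilde k_1,\tilde k_2,\tilde k_3)$ be a normalized triple with
$\Tb(\Phi,\tilde\ka,0)\le\tilde T$ for some $\tilde T>0$. Then, for all $T>0$ and
$\gamma>L\ge0$, the gains
\begin{equation}
\label{eq:tuning}
  k_1=\tilde k_1\sqrt\gamma,\qquad k_2=\tilde k_2\gamma,\qquad
  k_3=\frac{\tilde k_3\sqrt\gamma}{\gamma-L}\cdot\frac{\tilde T}{T}
\end{equation}
achieve $\Tb(\Phi,\ka,L)\le T$.
\end{theorem}

\begin{proof}
The triples $\ka$ and $\tilde\ka$ have the same damping ratio $\zeta$. With
$\tilde c=\tilde k_3(2\tilde k_2)^{1/2}$ and the constant $D$ for which
$\tilde\ka$ is normalized, the threshold and rate of $\ka$ satisfy
\[
  \Lb\ge\gamma>L,\qquad c\,(1-L/\gamma)=\tilde c\,\tilde T/T.
\]
Apply the equality case of Proposition~\ref{prop:time} to $\tilde\ka$. Since the
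change of coordinates is onto, $J_\zeta(\vv)\le\tilde c\,\tilde T$ follows for
all $\vv\in\RR^2$. Inequality \eqref{eq:time} for $\ka$ then gives
\[
  \Tb(\Phi,\ka,L)\le\frac{\tilde c\,\tilde T}{c\,(1-L/\gamma)}=T.\qedhere
\]
\end{proof}

\section{Design Example}
\label{sec:example}

Theorem~\ref{th:main} takes $\tilde T$ as an input. To illustrate its use, a
valid $\tilde T$ is computed for an arbitrary admissible DGF and the normalized
triple $\tilde\ka=(\sqrt{8D},D,1)$, which has $\zeta=1$ and $\tilde c=\sqrt{2D}$.
The splitting into three intervals is borrowed from
\citet[Section~7.3]{seeber2021}.

Let $\vv\ne\bm0$ and write $h(s)=\eb_1\TT\ee^{\A s}\vv=(\alpha+\beta s)\ee^{-s}$.
On an interval $I$ where $|h'|\ge\mu|h|>0$, the function $|h|$ is strictly
monotone. The substitutions $w=|h(s)|$ and $w=\Phi(x)$ thus give
\[
  \int_I\rho(h(s))\,\dd s\le\frac1\mu\int_0^\infty\frac{\rho(w)}{w}\,\dd w
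  =\frac1\mu\int_0^\infty\frac{\dd x}{\Phi(x)}\le\frac B\mu.
\]
If $\beta=0$, this applies to $I=\RR$ with $\mu=1$. Otherwise,
$h'/h=(s-s_0)^{-1}-1$ with $s_0=-\alpha/\beta$. One may then take $\mu=1$ for
$s<s_0$ and $\mu=2/3$ for $s>s_0+3$, and use $\rho\le C$ in between. In both
cases, $J_1(\vv)\le\frac52B+3C$. By Proposition~\ref{prop:time},
$\tilde T=(5B+6C)/\sqrt{8D}$ is a valid choice, and the gains
\[
  k_1=\sqrt{8D\gamma},\qquad k_2=D\gamma,\qquad
  k_3=\frac{5B+6C}{\sqrt{8D}}\cdot\frac{\sqrt\gamma}{(\gamma-L)T}
\]
solve the problem of Section~\ref{sec:problem} for every $\gamma>L$.

The differentiator of \citet{cruz2011}, for instance, has
$\Phi(x)=x^{1/2}+x^{3/2}$ for $x\ge0$. Its constants $B=\pi$, $C=1/\sqrt3$, $D=1$
give $\tilde T<6.8$, which confirms the value $6.9$ used by
\citet[Section~5.1]{seeber2021}.

\section{Convergence Time Estimate}
\label{sec:time}

Two lemmas prepare the proof of Proposition~\ref{prop:time}; both are verified in
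Section~\ref{sec:proofs}. The first says that the scalar factor in \eqref{eq:z}
can be absorbed in the time variable, even across zeros of $x_1$.

\begin{lemma}[Time Scaling]
\label{lem:scaling}
Let $\Phi$ be an admissible DGF, and let a solution of \eqref{eq:error} satisfy
$\x(t)\ne\bm0$ for all $t\in[a,b]$. Then,
$s(t)=\int_a^t c/\rho(z_1(\theta))\,\dd\theta$ maps $[a,b]$ homeomorphically onto
a bounded interval $[0,S]$. With $\z$ and $u$ regarded as functions of $s$, $\z$
is Lipschitz continuous and
\begin{equation}
\label{eq:linear}
  \frac{\dd\z}{\dd s}=\A\z+\eb_2u\quad\text{almost everywhere},\qquad
  \int_0^S\rho(z_1)\,\dd s=c\,(b-a).
\end{equation}
\end{lemma}

The second is a known formula for the $L^1$ gain of this linear system, cf.\
\citet[Theorem~3]{seeber2020}.

\begin{lemma}[Oscillator Gain]
\label{lem:gain}
For positive gains and $\Lb$ as in \eqref{eq:Lbar}, the impulse response
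$g(s)=\eb_1\TT\ee^{\A s}\eb_2$ satisfies $\|g\|_1=k_2/(D\Lb)$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
Let $\x$ have no zero on $[a,b]$, and put $\vv=\GG(\x(a))$. In the time $s$ of
Lemma~\ref{lem:scaling}, variation of constants and the definition of $u$ give
\begin{equation}
\label{eq:voc}
  z_1(s)=\eb_1\TT\ee^{\A s}\vv+(g*u)(s),\qquad
  \int_0^S|u|\,\dd s\le\frac{L}{2k_2}\,c\,(b-a).
\end{equation}
By Fubini's theorem, $\int_0^S|g*u|\,\dd s\le\|g\|_1\int_0^S|u|\,\dd s$. Together
with \eqref{eq:lip} and Lemma~\ref{lem:gain}, this yields
\[
  c\,(b-a)=\int_0^S\rho(z_1)\,\dd s
  \le J_\zeta(\vv)+2D\int_0^S|g*u|\,\dd s
  \le J_\zeta(\vv)+\frac{L}{\Lb}\,c\,(b-a).
\]
Since $L<\Lb$, it follows that
\begin{equation}
\label{eq:key}
  b-a\le\frac{J_\zeta\bigl(\GG(\x(a))\bigr)}{c\,(1-L/\Lb)}.
\end{equation}

Now let $b>0$ be any time with $\x(b)\ne\bm0$. Then $\x$ has no zero on $[0,b]$.
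Otherwise, there would be a last one $a_0<b$, and letting $a\downarrow a_0$ in
\eqref{eq:key} would give $b-a_0\le0$ by \eqref{eq:Jsmall}. Hence, \eqref{eq:key}
holds with $a=0$ for every such $b$. This proves \eqref{eq:time}, and it shows
that $\x$ is nonzero exactly on $[0,\tau)$.

Finally, let $L=0$, so that $u=0$, and put $\vv=\GG(\x(0))$. If $\vv=\bm0$, both
sides of \eqref{eq:time} vanish. Otherwise $\tau>0$, and \eqref{eq:linear} on
$[0,b]$ with $b<\tau$ gives
\[
  \GG(\x(b))=\ee^{\A S}\vv,\qquad
  c\,b=\int_0^S\rho(\eb_1\TT\ee^{\A s}\vv)\,\dd s,
\]
where $S$ increases with $b$. As $b\uparrow\tau$, $\GG(\x(b))$ tends to zero.
This forces $S\to\infty$, because $\ee^{\A s}\vv\ne\bm0$ for every finite $s$.
Thus, $c\,\tau=J_\zeta(\vv)$.
\end{proof}

\begin{remark}
The function $J_\zeta\circ\GG/c$ is the Lyapunov function of \citet{seeber2021}.
Here, it only enters as the contribution of the free response, and the one-line
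bound \eqref{eq:Jsmall} is all the regularity that is needed. The analysis of its
continuity, differentiability, and time derivative (their Lemma~6.2) and the
comparison principle (their Lemma~6.3) are replaced by Lemma~\ref{lem:scaling}
and the convolution estimate. A separate scaling argument (their
Proposition~4.4) is not needed either, because \eqref{eq:tuning} leaves the
oscillator unchanged.
\end{remark}

\section{Conclusions and Outlook}
\label{sec:conclusions}

The tuning theorem of \citet{seeber2021} was derived from an $L^1$ estimate for a
damped linear oscillator. The proof covers every admissible DGF and every
normalized triple with a finite unperturbed global convergence time, including
the oscillatory case $k_1^2<8k_2$. It identifies $L/\Lb$ as a bound for a loop
gain. The formula for $\tilde T$ and the tightness result in that paper
(Proposition~4.7 and Theorem~4.11) are separate statements, which were neither
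used nor reproven. Whether a similar estimate is available for differentiators of
higher order is left open.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:scaling}}

At a zero of $x_1$ in $[a,b]$, one has $\dot x_1=x_2\ne0$. These zeros are
therefore isolated and, by compactness, finite in number, as also noted by
\citet{seeber2021}. Near each of them, $z_1$ is continuous and monotone, and
$|z_2|\ge\delta$ for some $\delta>0$. By the first row of \eqref{eq:z},
$c/\rho(z_1)\le|\dot z_1|/\delta$ is integrable there. Hence, $s(t)$ is finite,
continuous, and strictly increasing on $[a,b]$.

On each of the finitely many subintervals where $x_1\ne0$, $s(t)$ is a $C^1$
diffeomorphism with $\rho(z_1)\,\dd s=c\,\dd t$. The chain rule applied to
\eqref{eq:z} and integration over these subintervals give \eqref{eq:linear}.
Since $\A\z+\eb_2u$ is bounded, $\z$ is Lipschitz in $s$ on each subinterval.
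Being continuous, it is Lipschitz on $[0,S]$.\qed

\subsection{Proof of Lemma~\ref{lem:gain}}

Integrating $g''+2\zeta g'+g=0$ with $g(0)=0$ and $g'(0)=1$ gives
$\int_0^\infty g\,\dd s=1$. If $\zeta\ge1$, the eigenvalues $\lambda_1,\lambda_2$
of $\A$ are real, and $g$ is the convolution of $\ee^{\lambda_1s}$ and
$\ee^{\lambda_2s}$. Thus, $g\ge0$ and $\|g\|_1=1$. If $\zeta<1$, then
$g(s)=\omega^{-1}\ee^{-\zeta s}\sin\omega s$ with $\omega=\sqrt{1-\zeta^2}$. Its
half-waves have the signed areas $m,-qm,q^2m,\dots$ with $m>0$ and
$q=\ee^{-\pi\zeta/\omega}$. These sum to one, so $m=1+q$ and
\[
  \|g\|_1=\frac{1+q}{1-q}=\coth\frac{\pi\zeta}{2\omega}
  =\coth\frac{\pi k_1}{2\sqrt{8k_2-k_1^2}}.
\]
In both cases, comparison with \eqref{eq:Lbar} gives the claim.\qed

\subsection{Existence of Solutions}
\label{sec:existence}

By Definition~\ref{def:dgf}, $|\rho'(w)|\to2$ as $w\to0$. The mean value theorem
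then shows that $2\Phi\Phi'=2\Phi/\rho(\Phi)$ is bounded near zero. The
right-hand side of \eqref{eq:error} is thus measurable and locally bounded. Such
an equation has a Filippov solution from every initial state, and every solution
can be continued unless its norm tends to infinity in finite time
\citep[\S7]{filippov1988}. If this happened at a time $t^*$, then $\x$ would have
no zero on some interval $[a,t^*)$. Lemma~\ref{lem:scaling}, variation of
constants, and the bound on $u$ in \eqref{eq:voc}, none of which requires
$L<\Lb$, would give
\[
  \|\GG(\x(b))\|\le\Bigl(\|\GG(\x(a))\|+\frac{L\,c}{2k_2}(t^*-a)\Bigr)
  \sup_{s\ge0}\|\ee^{\A s}\|
\]
for all $b\in(a,t^*)$. So $\x$ would stay bounded, a contradiction.\qed

\begin{thebibliography}{13}

\bibitem[Aldana-L\'opez et~al.(2021)]{aldana2021}
R.~Aldana-L\'opez, R.~Seeber, D.~G\'omez-Guti\'errez, M.~T. Angulo, and
M.~Defoort. Designing predefined-time differentiators with bounded time-varying
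gains. arXiv:2106.06429, 2021.

\bibitem[Cruz-Zavala et~al.(2011)]{cruz2011}
E.~Cruz-Zavala, J.~A. Moreno, and L.~Fridman. Uniform robust exact
differentiator. \emph{IEEE Transactions on Automatic Control}, 56(11):2727--2733,
2011.

\bibitem[Filippov(1988)]{filippov1988}
A.~F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}.
Kluwer, 1988.

\bibitem[Haimovich and De~Battista(2019)]{haimovich2019}
H.~Haimovich and H.~De~Battista. Disturbance-tailored super-twisting algorithms:
Properties and design framework. \emph{Automatica}, 101:318--329, 2019.

\bibitem[Levant(1998)]{levant1998}
A.~Levant. Robust exact differentiation via sliding mode technique.
\emph{Automatica}, 34(3):379--384, 1998.

\bibitem[Moreno(2020)]{moreno2020}
J.~A. Moreno. Arbitrary order fixed-time differentiators. arXiv:2011.02012, 2020.

\bibitem[Moreno and Guzm\'an(2011)]{moreno2011}
J.~A. Moreno and E.~Guzm\'an. A new recursive finite-time convergent parameter
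estimation algorithm. In \emph{18th IFAC World Congress}, 2011.

\bibitem[Pic\'o et~al.(2013)]{pico2013}
J.~Pic\'o, E.~Pic\'o-Marco, A.~Vignoni, and H.~De~Battista. Stability preserving
maps for finite-time convergence: Super-twisting sliding-mode algorithm.
\emph{Automatica}, 49(2):534--539, 2013.

\bibitem[Seeber(2020)]{seeber2020}
R.~Seeber. Computing and estimating the reaching time of the super-twisting
algorithm. In \emph{Variable-Structure Systems and Sliding-Mode Control}, Studies
in Systems, Decision and Control 271. Springer, 2020.

\bibitem[Seeber et~al.(2018)]{seeber2018}
R.~Seeber, M.~Horn, and L.~Fridman. A novel method to estimate the reaching time
of the super-twisting algorithm. \emph{IEEE Transactions on Automatic Control},
63(12):4301--4308, 2018.

\bibitem[Seeber et~al.(2021)]{seeber2021}
R.~Seeber, H.~Haimovich, M.~Horn, L.~Fridman, and H.~De~Battista. Robust exact
differentiators with predefined convergence time. \emph{Automatica}, 134:109858,
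2021. arXiv:2005.12366.

\bibitem[Zames(1966)]{zames1966}
G.~Zames. On the input-output stability of time-varying nonlinear feedback
systems, Part~I. \emph{IEEE Transactions on Automatic Control}, 11(2):228--238,
1966.

\bibitem[Zapf et~al.(2026)]{zapf2026}
M.~Zapf, J.~A. Moreno, and M.~Horn. Automatic discovery and exact certification
of Lyapunov functions for homogeneous sliding-mode algorithms. arXiv:2612.02656,
2026.

\end{thebibliography}

\end{document}
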